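# Bi-level Group Distributional Robustness with Linear Convergence and Optimal Validation Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In bi-level group distributionally robust optimization (GDRO), an adversary uses a validation set to choose group weights, and a black-box learner trains a classifier for each choice. Martinez Gil, Bertran and Sapiro proved that this scheme has optimization error $O(\sqrt{\log k/T})$ after $T$ training runs on $k$ groups, with a generalization bound that grows with $T$. Cutting-plane adversaries converge exponentially faster, but their published analyses need polynomially more validation data. We give an adversary that is both fast and statistically optimal. With $n$ validation points per group, it reaches excess population error $O(\sqrt{\log(k/\delta)/n})$ with probability $1-\delta$, using $k\log n\cdot\mathrm{polylog}(k\log n/\delta)$ training runs whenever this number is at most $n/2$. The error is optimal up to an absolute constant. For approximate learners and small target error, the number of runs is optimal up to the polylogarithmic factor. The guarantee involves neither the complexity of the model class nor a discretization of the weights, and it holds even if the learner trains on every validation point the adversary has already used.

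## 1 Introduction

Minimax group fairness asks for a classifier with small error under the least favorable mixture of $k$ groups [Sagawa et al., 2019, Martinez et al., 2020, Diana et al., 2020]. It is usually solved as a repeated game. An adversary proposes group weights, and a learner responds with a model that is within a factor $\alpha$ of the best for those weights [Chen et al., 2017]. When the learner interpolates, its training errors say nothing about which groups need more weight. For this reason, [Martinez Gil et al., 2024] give the adversary its own validation set.

Their adversary uses multiplicative weight updates (MWU). Together, their Theorems 3.3 and 3.4 bound the worst-case population error of the resulting mixture of classifiers by $\alpha$ times the empirical optimum, plus

$$\sqrt{\frac{2\log k}{T}}+\sqrt{\frac{T\log|\mathcal Q|+\log(k/\delta)}{2n}}. \tag{1}$$

Here $T$ counts training runs, $n$ is the size of the smallest validation group, and the set $\mathcal Q$ of priors is assumed finite.

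Known techniques improve either resource. Stochastic MWU needs only the optimal amount of validation data, but still makes $\varepsilon^{-2}\log k$ training runs to reach accuracy $\varepsilon$. Cutting-plane methods make $O(k\log(1/\varepsilon))$ runs, but pay a factor of about $\sqrt k$ in validation data even with a differentially private holdout. We show that both improvements can be had together.

**Main contributions.**

- We replace Eq. (1) by an exponentially decaying optimization term and a statistical term free of $|\mathcal Q|$ (Theorem 3.2). At the optimal validation size, the dependence of the number of training runs on $1/\varepsilon$ drops from quadratic to nearly logarithmic (Table 1).
- The result holds for any compact convex set of priors and any learner. Validation batches may be handed to the learner once the adversary has opened them.
- We give lower bounds on both resources (Propositions 3.4 and 3.5).

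Table 1: Resources sufficient for excess error $\varepsilon$, up to constants, in the regime $T\le n/2$. Here $\Lambda=\log(k/\delta)$ and $\kappa=\Lambda+\log\log(1/\varepsilon)$. Rows 2–4 apply known methods to this setting (see Section 4).

| Adversary | Training runs $T$ | Validation points per group $n$ |
|---|---|---|
| [Martinez Gil et al., 2024] | $\varepsilon^{-2}\log k$ | $\varepsilon^{-4}\log k\log\lvert\mathcal Q\rvert+\varepsilon^{-2}\Lambda$ |
| Stochastic MWU | $\varepsilon^{-2}\log k$ | $\varepsilon^{-2}\Lambda$ |
| Cutting planes, fresh batches | $k\log(1/\varepsilon)$ | $\tilde O(k\,\varepsilon^{-2})$ |
| Cutting planes, private holdout | $k\log(1/\varepsilon)$ | $\tilde O(\sqrt k\,\varepsilon^{-2})$ |
| **Corollary 3.3(i)** | $k\kappa^3\log(\kappa/\varepsilon)$ | $\varepsilon^{-2}\Lambda$ |
| **Corollary 3.3(ii)** | $k\log(1/\varepsilon)$ | $\varepsilon^{-2}\Lambda\kappa^3$ |

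## 2 Problem Setting

There are $k\ge2$ groups, each with its own distribution over features and labels. Let $\ell(f)\in[0,1]^k$ be the vector of population group errors of a classifier $f\in\mathcal F$. Any loss with values in $[0,1]$ may replace the classification error.

The admissible priors form a compact convex subset $\mathcal Q$ of the probability simplex. This covers the sets $\mathcal Q_\gamma=\{Q:Q_g\ge\gamma_g\ \forall g\}$ of [Martinez Gil et al., 2024]. For a mixture $p$ of classifiers $f^1,\dots,f^T$, define

$$R(p)=\max_{Q\in\mathcal Q}\sum_t p_t\langle Q,\ell(f^t)\rangle,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}\max_{Q\in\mathcal Q}\langle Q,\ell(f)\rangle .$$

We exclude the trivial case where $\mathcal Q$ is a single point, and we discard groups that have weight zero throughout $\mathcal Q$. Let $\mu$ be the uniform probability measure on $\mathcal Q$ within its affine hull. Logarithms, squares and ratios of vectors are taken coordinatewise.

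The adversary holds a validation set $\mathcal D^a$ of independent samples, at least $n$ from each group, which it opens in batches. In round $t$ it sends a prior $Q^t$ and receives a classifier $f^t$. This classifier may depend on the training set, on internal randomness, and on everything revealed so far, including opened batches. We require only that unopened validation points be independent of all of this. We measure performance against

$$V=\max_{t\le T}\langle Q^t,\ell(f^t)\rangle ,$$

the largest population error that the learner incurs on a prior it was trained for. There are two obstacles.

**P1. No-regret adversaries need many training runs.** MWU tolerates noisy error estimates because its small steps average the noise. The same small steps limit it to the rate $T^{-1/2}$.

**P2. Cutting planes need accurate errors in every round.** Such a method permanently discards the priors $Q$ with $\langle\ell(f^t),Q-Q^t\rangle<0$. One inaccurate cut can remove the worst-case prior. Since $f^t$ depends on the data already used, the direct remedy spends about $\varepsilon^{-2}$ new points per group on every cut.

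## 3 Methodology

### 3.1 Addressing minimax learning with revisable cuts

A batch opened in round $t$ is fresh data for $f^t$, and also for every earlier classifier. A cut can therefore start out inaccurate and be refined as it ages. Its estimation error matters only through an inner product with $Q-Q^t$, so a young cut is adequate until the adversary has moved far from $Q^t$. Our solver uses soft cuts, revises them at ages $2,4,8,\dots$, and damps its own movement on each of these time scales.

**Soft cuts.** For $a>0$, define the Huber function and the associated soft cut by

$$h_a(y)=\max_{|w|\le1}\Big(wy-\frac a2w^2\Big),\qquad \phi_a(y)=y-h_a(y)=\min_{0\le w\le2}\Big(wy+\frac a2(1-w)^2\Big). \tag{2}$$

Thus $h_a(y)=y^2/(2a)$ for $|y|\le a$, and $h_a(y)=|y|-a/2$ otherwise. The function $\phi_a$ is nondecreasing and 2-Lipschitz. It satisfies $\phi_a(0)=0$, $\phi_a(y)\le\min\{y,a/2\}$ and $3\phi_a(y)=\phi_{3a}(3y)$. Splitting the maximum in Eq. (2) gives, for $\Delta>0$,

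$$h_{a+\Delta}(y+u)\le h_a(y)+\frac{u^2}{2\Delta}. \tag{3}$$

**Parameters.** Fix $\delta\in(0,1/2]$ and $2\le T\le n/2$. Put

$$\Lambda=\log\frac k\delta,\quad L=\log\frac{kT}\delta,\quad \rho=\sqrt{\frac\Lambda n},\quad \tau=\frac Tk,\quad \vartheta=\min\Big\{1,\frac{\log n}\tau\Big\}.$$

Let $b=\lfloor n/(2T)\rfloor$, $J=\lfloor\log_2T\rfloor$ and $r=10^{-5}$. For a small absolute constant $c\in(0,1)$, set

$$\lambda=c\min\Big\{e^{c\tau},\frac{\sqrt\vartheta}{L^{3/2}\rho}\Big\},\qquad \nu=\frac{\lambda^2}b,\qquad K=1+\frac{\lambda T}{\sqrt{n\Lambda}}+\frac{2000\,\nu L^3}r. \tag{4}$$

Finally, let $r_0=6r$ and, for $1\le j\le J$,

$$\Delta_j=r\Big(\frac1J+2^{-j/2}\Big),\qquad r_j=r_{j-1}-\Delta_j,\qquad d_j=\frac K{6J2^j}.$$

Since $\sum_j\Delta_j\le4r$, every $r_j$ is at least $2r$.

**Estimates.** Split $n$ points of each group into batches $B_1,\dots,B_T$ of $b$ points each and a remainder $B_0$ of at least $n/2$ points. Let $\hat\ell^{s,j}$ be the empirical error vector of $f^s$ on $B_s\cup\dots\cup B_{s+2^j-1}$. Write

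$$\hat z_{s,j}(Q)=\langle\hat\ell^{s,j},Q-Q^s\rangle,\qquad j(a)=\lfloor\log_2a\rfloor .$$

For $s\le0$, let $Q^s$ be the uniform prior, whether or not it belongs to $\mathcal Q$. For $1\le t\le T+1$, define

$$\begin{aligned}F_t(Q)={}&-K\langle Q,\log Q\rangle-\sum_{j=1}^Jd_j\sum_{s=t+1-2^j}^{t-1}\langle Q,\log Q^s\rangle\\&+\sum_{s=1}^{t-1}\Big[\lambda\hat z_{s,0}(Q)-h_{r_{j(t-s)}}\big(\lambda\hat z_{s,j(t-s)}(Q)\big)\Big].\end{aligned} \tag{5}$$

The three parts are an entropy term, the damping term and the soft cuts. The function $F_t$ uses only $B_1,\dots,B_{t-1}$. Only the nonlinear part of a cut is revised, so the noise in the linear parts remains a martingale.

**Algorithm 1: Bi-level GDRO with revisable cuts**

1. For $t=1,\dots,T$:
   - let $Q^t$ be the mean of the probability measure $\pi_t\propto e^{F_t}\,d\mu$;
   - send $Q^t$ to the learner and receive $f^t$;
   - open $B_t$ and evaluate $f^1,\dots,f^t$ on it.
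2. Let $\tilde\ell^s$ be the empirical error vector of $f^s$ on $B_0$. Compute
$$\hat w\in\arg\min_{w\in[0,2]^T}\ \max_{Q\in\mathcal Q}\ \sum_{s=1}^T\Big[\lambda w_s\langle\tilde\ell^s,Q-Q^s\rangle+\frac r2(1-w_s)^2\Big].$$
3. Output the mixture $p=\hat w/\sum_s\hat w_s$, or the uniform mixture if $\hat w=0$.

### 3.2 Convergence and generalization

The comparison with $V$ needs no assumption on the learner. To compare with $\mathrm{OPT}$, we use either of two standard conditions.

**Assumption 3.1.** For some $\alpha\ge1$, one of the following holds.

(a) Every response satisfies $\langle Q^t,\ell(f^t)\rangle\le\alpha\inf_f\langle Q^t,\ell(f)\rangle$.

(b) The learner is a fixed map $f^t=M(Q^t)$ that does not depend on $\mathcal D^a$. For each $Q\in\mathcal Q$, with probability at least $1/2$, it satisfies $\langle Q,\ell^a(M(Q))\rangle\le\alpha\inf_f\langle Q,\ell^a(f)\rangle$, where $\ell^a$ denotes empirical errors on $\mathcal D^a$.

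After conditioning on the training set and the learner's seed, the oracle hypothesis of [Martinez Gil et al., 2024] implies (b).

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For every learner, every $\delta\in(0,1/2]$ and every $2\le T\le n/2$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$R(p)\le V+Ce^{-cT/k}+C\sqrt{\frac{\log(k/\delta)}n}\left(1+\sqrt{\log^3\Big(\frac{kT}\delta\Big)\min\Big\{1,\frac{k\log n}T\Big\}}\right). \tag{6}$$

*Moreover, $V\le\alpha\,\mathrm{OPT}$ under Assumption 3.1(a), and $V\le\alpha\,\mathrm{OPT}+4\alpha/\sqrt n$ under Assumption 3.1(b).*

Once $T$ exceeds a constant multiple of $kL^3\log n$, the entire excess in Eq. (6) is $O(\sqrt{\log(k/\delta)/n})$. Theorem 3.5 of [Martinez Gil et al., 2024] obtains a generalization term of this order by drawing a new validation set in every round. Here one validation set suffices, and the same quantity also covers the optimization error.

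**Corollary 3.3.** *Let $\varepsilon\le1/3$ and $\kappa=\Lambda+\log\log(1/\varepsilon)$. Algorithm 1 achieves $R(p)\le V+\varepsilon$ with probability at least $1-\delta$ under either of the following choices:*

*(i) $T=O(k\kappa^3\log(\kappa/\varepsilon))$ and $n=\max\{2T,\ O(\Lambda/\varepsilon^2)\}$;*

*(ii) $T=O(k\log(1/\varepsilon))$ and $n=\max\{2T,\ O(\kappa^3\Lambda/\varepsilon^2)\}$.*

The term $2T$ matters only when $k$ is at least $\varepsilon^{-2}$, up to logarithmic factors. Stochastic MWU is already as good in that regime, and we claim no improvement there. Appendix A contains all proofs.

### 3.3 Optimality

In this subsection $\mathcal Q$ is the full simplex. A procedure may be randomized. It accesses the problem only through validation data and the learner, and it outputs a mixture of the classifiers it received.

**Proposition 3.4.** *Let $\delta\le1/4$ and $n\ge\Lambda$. For every procedure with $n$ validation points per group and any number of training runs, there is an instance with an exact learner ($\alpha=1$) on which $R(p)\ge\mathrm{OPT}+\frac1{24}\sqrt{\Lambda/n}$ with probability greater than $\delta$.*

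**Proposition 3.5.** *Let $\alpha>1$. For every procedure with $T$ training runs, even one that is told each $\ell(f^t)$ exactly, there is an instance with a randomized learner satisfying Assumption 3.1(a) on which, with probability at least $1/2$,*

$$R(p)\ge\alpha\,\mathrm{OPT}+\frac{1-1/\alpha}{8k^2}\,e^{-T/(k-1)}.$$

Thus $n=\Omega(\Lambda/\varepsilon^2)$ is necessary. For fixed $\alpha>1$ and $\varepsilon$ below a small multiple of $k^{-3}$, so is $T=\Omega(k\log(1/\varepsilon))$. In this range, each part of Corollary 3.3 meets one lower bound up to a constant and the other up to a power of $\kappa$.

### 3.4 Addressing noisy cuts

The proof of Theorem 3.2 tracks the mass $\int e^{F_t}d\mu$ and rests on two inequalities. The first says that a soft cut through the mean never increases the mass, however steep or noisy it is.

**Proposition 3.6.** *If $Z$ is a real log-concave random variable with mean zero and $0<a\le1/2880$, then $\mathbb E\,e^{\phi_a(Z)}\le1$.*

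The second describes the effect of the entropy term. For probability vectors $x,y$, write $H^2(x,y)=\sum_g(\sqrt{x_g}-\sqrt{y_g})^2$.

**Proposition 3.7.** *Let $\pi\propto\exp(-K\langle Q,\log Q\rangle-W(Q))\,d\mu$, where $W:\mathbb R^k\to\mathbb R$ is convex, and let $x$ be the mean of $\pi$. For every $v\in\mathbb R^k$ and every positive probability vector $y$:*

*(a) $\mathrm{Var}_\pi\langle v,Q\rangle\le\langle x,v^2\rangle/K$;*

*(b) $\log\mathbb E_\pi e^{\langle v,Q-x\rangle}\le\|v\|_\infty^2/(2K)$;*

*(c) $\log\mathbb E_\pi\exp\big(\frac K2\langle Q,\log(y/x)\rangle\big)\le-\frac K2H^2(x,y)$.*

The mean $x$ lies in the relative interior of $\mathcal Q$, so its coordinates are positive. In particular, Eq. (5) is well defined.

Revising a cut can raise the log-mass by an amount proportional to the squared distance traveled since the cut was made. By part (c), the damping term lowers it by a multiple of the same squared distance. The parameters are chosen so that the decrease covers the increase.

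## 4 Related Work

The closest work is [Martinez Gil et al., 2024], whose formulation we adopt. Its convergence theorem builds on [Chen et al., 2017]. Separate datasets for the two players also appear in [Cotter et al., 2019] and [Zhou et al., 2022]. More recently, [Shen et al., 2026] proved generalization bounds for bi-level GDRO with a strongly convex lower level. Their bounds use Lipschitz dependence of the trained model on the tuned parameters and grow with the number of those parameters. We assume no regularity of the learner.

Stochastic mirror descent [Nemirovski et al., 2009] underlies the GDRO algorithms of [Haghtalab et al., 2022] and [Soma et al., 2022]. Running it on the adversary's side with one new batch per round gives the second row of Table 1. The multi-distribution learning bounds of [Zhang et al., 2024] and [Peng, 2024] include the cost of learning, and so depend on the VC dimension of $\mathcal F$.

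The center-of-gravity method is due to [Levin, 1965] and [Newman, 1965]. [Fomin and Gasnikov, 2026] use it for saddle problems with a small dual block, including GDRO, and obtain $O(k\log(1/\varepsilon))$ dual queries with exact oracles. [Marsden et al., 2025] analyze stochastic cutting planes by controlling the noise only in the direction of the optimum. In our setting that still takes about $\varepsilon^{-2}$ points per group for each cut, which gives the third row. The reusable holdout [Dwork et al., 2015, Bassily et al., 2016] answers $T$ adaptive queries with $\tilde O(\sqrt T/\varepsilon^2)$ points. Applying it to each group gives the fourth row, which is the best bound at the cutting-plane rate that we know how to derive from published work. It also requires the validation data to stay hidden from the learner.

Several of our ingredients are borrowed. Playing the mean of continuous exponential weights goes back to [Cover, 1991] and [Hazan et al., 2007]. Linear-minus-quadratic surrogates are used by [van Erven and Koolen, 2016], and $h_a$ is the function of [Huber, 1964]. Proposition 3.6 is a soft form of the inequality of [Grünbaum, 1960]. Proposition 3.7 follows from the variance inequality of [Brascamp and Lieb, 1976]. The lower bounds adapt standard testing and bisection arguments [Nemirovski and Yudin, 1983]. What we contribute is the revision of cuts by age, the damping that pays for it, and the resulting joint guarantee.

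## 5 Conclusions and Limitations

A bi-level GDRO adversary can converge at nearly the cutting-plane rate while using, up to a constant, only the validation data needed to evaluate one fixed classifier on all groups.

We do not know whether both lower bounds can be met simultaneously up to constants, and Proposition 3.5 does not cover $\alpha=1$. As in Eq. (1), the guarantee concerns a mixture of classifiers. We count training runs and validation points, and treat the means of the log-concave measures $\pi_t$ as exactly computable. The solver stores all $T$ classifiers and evaluates each validation point up to $T$ times. The constants are not optimized, and we report no experiments.

## A Proofs

### A.1 Proof of Theorem 3.2

We use Propositions 3.6 and 3.7, which are proved independently in A.5 and A.6. Write

$$\ell^s=\ell(f^s),\quad z_s(Q)=\langle\ell^s,Q-Q^s\rangle,\quad \xi^{s,j}=\hat\ell^{s,j}-\ell^s,\quad u^{s,j}=\lambda(\hat\ell^{s,j-1}-\hat\ell^{s,j}).$$

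The indices satisfy $s\ge1$ and $s+2^j-1\le T$, with $j\ge1$ in the case of $u^{s,j}$. Note that $b\ge n/(4T)$, $\Lambda\ge1$, $L\ge2$ and $1\le J\le2L$.

Call $Z$ *$\sigma^2$-subgaussian* if $\mathbb Ee^{\theta Z}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Integrating over a centered Gaussian $\theta$ of variance $1/(2\sigma^2)$ gives

$$\mathbb E\,e^{Z^2/(4\sigma^2)}\le\sqrt2. \tag{7}$$

**Step 1: concentration.** Let $\mathcal H_s$ be the history just before $B_s$ is opened, and let $\mathcal H_{T+1}$ be the history just before $B_0$ is opened. The history $\mathcal H_s$ determines $Q^s$ and $f^s$, and it is independent of $B_s,\dots,B_T,B_0$. We show that each of the following events fails with probability at most $\delta/4$.

- **(E1)** $\lambda^2\|\xi^{s,j}\|_\infty^2\le2\nu L2^{-j}$ for all $s,j$.
- **(E2)** $\sum_s\langle Q^s,(u^{s,j})^2\rangle\le\nu(2^{-j}T+2L)$ for all $1\le j\le J$.
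- **(E3)** $\sum_s\langle\xi^{s,0},Q-Q^s\rangle\ge-3T\rho$ for all $Q$ in the simplex.
- **(E4)** $\sum_s|\langle\tilde\ell^s-\ell^s,Q-Q^s\rangle|\le4T\rho$ for all $Q$ in the simplex.

For (E1), apply Hoeffding's inequality conditionally on $\mathcal H_s$. There are at most $kT^2$ triples $(s,j,g)$, so the failure probability is at most $2kT^2e^{-4L}\le\delta/4$.

For (E2), the coordinate $u^{s,j}_g$ equals $\lambda/(b2^j)$ times the difference of two sums of $b2^{j-1}$ losses. Given $\mathcal H_s$, these losses are i.i.d., so $u_g^{s,j}$ is $(\nu2^{-j}/4)$-subgaussian. Put $\zeta_s=2^j\langle Q^s,(u^{s,j})^2\rangle/\nu$. Jensen's inequality and Eq. (7) give $\mathbb E[e^{\zeta_s-1}\mid\mathcal H_s]\le1$. Also, $\zeta_s$ is determined by $\mathcal H_{s+2^j}$.

It follows that $\mathbb E\exp\sum_s(\zeta_s-1)\le1$ when $s$ runs over one residue class modulo $2^j$. Such a sum exceeds $2L$ with probability at most $e^{-2L}$. There are at most $2T$ classes over all $j$, and $2Te^{-2L}\le\delta/4$. Adding the $2^j$ classes gives $\sum_s\zeta_s\le T+2^{j+1}L$, which is (E2).

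By convexity, it suffices to prove (E3) and (E4) at the $k$ vertices of the simplex. Fix a vertex $Q$. Since the groups are sampled independently and $\|Q-Q^s\|_2^2\le2$, each term in (E3) is conditionally $1/(2b)$-subgaussian. The sum is therefore below $-\sqrt{2T\Lambda/b}$ with probability at most $e^{-2\Lambda}$. Finally, $\sqrt{2T\Lambda/b}\le3T\rho$.

For (E4), condition on $\mathcal H_{T+1}$ and let $n'\ge n/2$ be the number of points per group in $B_0$. Each term has expectation at most $(2n')^{-1/2}\le\rho$. Changing one point of group $g$ changes the average of the $T$ terms by at most $a_g/n'$, where $a_g=T^{-1}\sum_s|Q_g-Q_g^s|$. Since $\sum_ga_g\le2$, the squares of these bounds sum to at most $8/n$ over all points. By McDiarmid's inequality, the average exceeds $4\rho$ with probability at most $e^{-9\Lambda/4}\le e^{-2\Lambda}$.

In both cases the union bound over vertices gives $ke^{-2\Lambda}\le\delta/4$. From now on assume (E1)–(E4). Steps 2–5 are deterministic.

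By (E1) and the triangle inequality, $\|u^{s,j}\|_\infty^2\le12\nu L2^{-j}$. Use $\Delta_j\ge r/J$ and $K\ge2000\nu L^3/r$ for the first inequality below, and $\Delta_j\ge r2^{-j/2}$ for the second. For any indices $s_j$,

$$\frac{\|u^{s_j,j}\|_\infty^2}{\Delta_j}\le\frac{d_j}6,\qquad \sum_j\frac{\|u^{s_j,j}\|_\infty^2}{K\Delta_j}\le m:=\frac{30\nu L}{rK}. \tag{8}$$

The same lower bound on $K$ gives $m\le1/12$ and $m^2\le\nu/(rK)$.

**Step 2: the change of mass in one round.** Let $N_t=\int e^{F_t}d\mu$. Fix $t\le T$, and let $\mathbb E_t$ denote integration over $Q\sim\pi_t$. By Eq. (5), $\pi_t$ has the form required in Proposition 3.7. In particular, it is log-concave.

Put $s_j=t+1-2^j$ and $H_j=H(Q^t,Q^{s_j})$. When $s_j\ge1$, put $u_j=u^{s_j,j}$. A primed sum runs over those $j\in\{1,\dots,J\}$ with $s_j\ge1$. Then $F_{t+1}-F_t=A_1+A_2+A_3$, where

$$A_1=\phi_{r_0}(\lambda\hat z_{t,0}),\qquad A_2=\sum_{j=1}^Jd_j\Big\langle Q,\log\frac{Q^{s_j}}{Q^t}\Big\rangle,$$

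$$A_3={\sum_j}'\Big[h_{r_{j-1}}(\lambda\hat z_{s_j,j-1})-h_{r_j}(\lambda\hat z_{s_j,j})\Big].$$

Hölder's inequality gives

$$\log\frac{N_{t+1}}{N_t}\le\sum_{i=1}^3\frac13\log\mathbb E_te^{3A_i}. \tag{9}$$

*The new cut.* Under $\pi_t$, the affine function $3\lambda\hat z_{t,0}(Q)$ is a log-concave random variable with mean zero. We have $3A_1=\phi_{18r}(3\lambda\hat z_{t,0})$ and $18r\le1/2880$. By Proposition 3.6,

$$\log\mathbb E_te^{3A_1}\le0. \tag{10}$$

*The damping term.* The numbers $6d_j/K$ sum to at most one. Hölder's inequality with these weights and Proposition 3.7(c) give

$$\frac13\log\mathbb E_te^{3A_2}\le\frac13\sum_j\frac{6d_j}K\Big(-\frac K2H_j^2\Big)=-\sum_jd_jH_j^2. \tag{11}$$

*The revisions.* Define

$$D(Q)={\sum_j}'\frac{\langle u_j,Q-Q^t\rangle^2}{\Delta_j}.$$

Cauchy–Schwarz gives $\|Q^t-Q^{s_j}\|_1\le2H_j$. By Eqs. (3) and (8),

$$A_3\le{\sum_j}'\frac{\langle u_j,Q-Q^{s_j}\rangle^2}{2\Delta_j}\le D+{\sum_j}'\frac{4\|u_j\|_\infty^2H_j^2}{\Delta_j}\le D+\frac23\sum_jd_jH_j^2. \tag{12}$$

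By Proposition 3.7(b), each $Z_j=\sqrt K\langle u_j,Q-Q^t\rangle/\|u_j\|_\infty$ is 1-subgaussian under $\pi_t$; terms with $u_j=0$ are omitted. By Eq. (8), $D/(4m)$ is a nonnegative combination of the variables $Z_j^2/4$ with total weight at most one. Convexity and Eq. (7) yield $\mathbb E_te^{D/(4m)}\le\sqrt2$.

For $y\ge0$ and $\theta\in[0,1]$, comparing power series shows that $e^{\theta y}\le1+\theta y+\theta^2(e^y-1)$. Taking $\theta=12m$ and $y=D/(4m)$ gives $\mathbb E_te^{3D}\le1+3\,\mathbb E_tD+144m^2$. Hence

$$\frac13\log\mathbb E_te^{3D}\le\mathbb E_tD+48m^2. \tag{13}$$

To bound $\mathbb E_tD$, apply Proposition 3.7(a) and then the scalar inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ in each coordinate. With Eq. (8) and $K\ge1$, this gives

$$\mathbb E_tD\le{\sum_j}'\frac{\langle Q^t,u_j^2\rangle}{K\Delta_j}\le\frac2K{\sum_j}'\frac{\langle Q^{s_j},u_j^2\rangle}{\Delta_j}+\frac13\sum_jd_jH_j^2. \tag{14}$$

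Insert Eqs. (10)–(14) into Eq. (9). The coefficients of $\sum_jd_jH_j^2$ are $-1$, $2/3$ and $1/3$, so these terms cancel. We are left with

$$\log\frac{N_{t+1}}{N_t}\le\frac2K{\sum_j}'\frac{\langle Q^{s_j},u_j^2\rangle}{\Delta_j}+\frac{48\nu}{rK}. \tag{15}$$

Each pair $(s,j)$ occurs in at most one round. By (E2) and the two lower bounds on $\Delta_j$,

$$\sum_{s,j}\frac{\langle Q^s,(u^{s,j})^2\rangle}{\Delta_j}\le\nu\sum_{j=1}^J\frac{2^{-j}T+2L}{\Delta_j}\le\frac{3\nu T}r+\frac{2\nu LJ^2}r\le\frac{3\nu T}r+\frac K2.$$

Since $\sum_jd_j2^j=K/6$, we also have $F_1\le2K\log k$. Summing Eq. (15) over $t$ gives

$$\log N_{T+1}\le2K\log k+\frac{54\nu T}{rK}+1. \tag{16}$$

**Step 3: passing to population errors.** Let $\Phi(Q)=\sum_{s=1}^T\phi_r(\lambda z_s(Q))$. Since $r_j-r\ge r$, Eq. (3) and (E1) give

$$h_{r_j}(\lambda\hat z_{s,j})\le h_r(\lambda z_s)+\frac{\lambda^2\langle\xi^{s,j},Q-Q^s\rangle^2}{2r}\le h_r(\lambda z_s)+\frac{4\nu L}r2^{-j}.$$

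In $F_{T+1}$ the cuts have ages $1,\dots,T$, and $\sum_{a=1}^T2^{-j(a)}\le J+1$. These errors therefore total at most $4\nu L(J+1)/r\le K$. The entropy and damping terms in Eq. (5) are nonnegative, and (E3) controls the linear terms. Hence

$$F_{T+1}(Q)\ge\Phi(Q)-K-3\lambda T\rho\qquad\text{for all }Q\in\mathcal Q. \tag{17}$$

Let $Q^*$ maximize $\Phi$ on $\mathcal Q$, and put $\theta=1/(e+\lambda\tau)$. The set $(1-\theta)Q^*+\theta\mathcal Q$ is contained in $\mathcal Q$ and has $\mu$-measure at least $\theta^k$. On this set each $z_s$ is within $\theta$ of $z_s(Q^*)$. So $\Phi\ge\Phi(Q^*)-2\lambda T\theta\ge\Phi(Q^*)-2k$ there, and

$$\max_{\mathcal Q}\Phi\le\log\int e^\Phi d\mu+k\log(e+\lambda\tau)+2k. \tag{18}$$

From Eq. (4) and $\nu\le4\lambda^2T/n$,

$$\frac{\nu T}K\le4\lambda T\rho,\qquad K(1+\log k)=O\big(k+\lambda T\rho+T\lambda^2L^3\rho^2\big).$$

Combining these bounds with Eqs. (16)–(18) yields

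$$\max_{\mathcal Q}\Phi=O\big(k\log(e+\lambda\tau)+\lambda T\rho+T\lambda^2L^3\rho^2\big) \tag{19}$$

as an upper bound. The implied constant is absolute and does not depend on $c$.

**Step 4: the output mixture.** For $w\in[0,2]^T$, let

$$\Psi(w)=\max_{Q\in\mathcal Q}\sum_s\Big[\lambda w_sz_s(Q)+\frac r2(1-w_s)^2\Big].$$

The sum is continuous, convex in $w$ and affine in $Q$, and both domains are compact and convex. The minimax theorem and Eq. (2) give $\min_w\Psi=\max_{\mathcal Q}\Phi$. By (E4), the objective minimized in Algorithm 1 is within $8\lambda T\rho$ of $\Psi$ at every $w$. Therefore $\Psi(\hat w)\le T\beta$, where

$$\beta=C_1\Big(\frac{\log(e+\lambda\tau)}\tau+\lambda\rho+\lambda^2L^3\rho^2\Big)$$

and $C_1$ is an absolute constant independent of $c$. Put $S=\sum_s\hat w_s$. By Jensen's inequality,

$$\lambda\max_{Q\in\mathcal Q}\sum_s\hat w_sz_s(Q)+\frac{rT}2\Big(1-\frac ST\Big)^2\le T\beta. \tag{20}$$

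Suppose that $\beta\le r/8$. Then Eq. (20) rules out $S=0$. If $0<S<T/2$, it gives $\max_Q\sum_sp_sz_s(Q)\le0$. If $S\ge T/2$, it gives $\max_Q\sum_sp_sz_s(Q)\le2\beta/\lambda$. Since $\langle Q,\ell^s\rangle\le V+z_s(Q)$, in both cases

$$R(p)\le V+\frac{2\beta}\lambda. \tag{21}$$

**Step 5: the choice of $\lambda$.** Eq. (4) implies

$$\lambda\rho\le c,\qquad \lambda^2L^3\rho^2\le c^2,\qquad \frac{\log(e+\lambda\tau)}\tau\le c+\frac{\log(e+\tau)}\tau.$$

We can therefore fix absolute constants $c\in(0,1)$ and $\tau_0\ge1$ such that $\beta\le r/8$ whenever $\tau\ge\tau_0$. For $\tau<\tau_0$, Eq. (6) holds trivially once $C\ge e^{c\tau_0}$, because $R(p)\le1$.

Let $\tau\ge\tau_0$. The last display gives $\log(e+\lambda\tau)/\tau\le3$. Since $\lambda\le\sqrt n$, $\tau\le n$ and $n\ge4$, we also have $\log(e+\lambda\tau)\le2\log n$. Thus $\log(e+\lambda\tau)/\tau\le3\vartheta$, and

$$\frac\beta\lambda\le C_1\Big(\frac{3\vartheta}\lambda+\rho+\lambda L^3\rho^2\Big)\le C_1\Big(\frac3ce^{-c\tau}+\rho+\Big(\frac3c+1\Big)\sqrt\vartheta\,L^{3/2}\rho\Big).$$

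Together with Eq. (21), this proves Eq. (6).

**Step 6: the bounds on $V$.** Under Assumption 3.1(a), the bound is immediate. Under (b), fix $Q\in\mathcal Q$ and $f\in\mathcal F$. For any fixed classifier, the $Q$-weighted empirical error has variance at most $1/(4n)$. By Chebyshev's inequality, it is within $2/\sqrt n$ of its mean with probability at least $15/16$.

Some dataset therefore satisfies this for both $f$ and $M(Q)$, and also satisfies the inequality in (b). On that dataset,

$$\langle Q,\ell(M(Q))\rangle\le\alpha\langle Q,\ell^a(f)\rangle+\frac2{\sqrt n}\le\alpha\langle Q,\ell(f)\rangle+\frac{2(1+\alpha)}{\sqrt n}.$$

The two ends do not depend on the dataset. Since $Q$ and $f$ were arbitrary, $V\le\alpha\,\mathrm{OPT}+4\alpha/\sqrt n$. ∎

### A.2 Proof of Corollary 3.3

Take $T=\lceil Ak\kappa^3\log(\kappa/\varepsilon)\rceil$ in case (i) and $T=\lceil Ak\log(1/\varepsilon)\rceil$ in case (ii). Fix the absolute constant $A\ge1$ so that $Ce^{-cT/k}\le\varepsilon/2$. In both cases $L=O(\kappa)$.

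For (ii), use $\vartheta\le1$. The last term of Eq. (6) is then $O(\sqrt{\kappa^3\Lambda/n})$, which is at most $\varepsilon/2$ for the stated $n$.

For (i), use $\vartheta\le k\log n/T$. The last term is then

$$O\left(\sqrt{\frac\Lambda n\Big(1+\frac{\log n}{\log(\kappa/\varepsilon)}\Big)}\right).$$

This expression decreases in $n\ge3$. At $n=A'\Lambda/\varepsilon^2$ it is $O(\varepsilon\sqrt{(1+\log A')/A'})$, which is at most $\varepsilon/2$ for a large absolute constant $A'$. ∎

### A.3 Proof of Proposition 3.4

Let $\eta=\frac1{12}\sqrt{\Lambda/n}\le\frac1{12}$. In instance $i^*\in\{1,\dots,k\}$, a labeled sample $(X,Y)$ from group $g$ equals

- $((g,1),1)$ with probability $\eta$;
- $((g,0),1)$ with probability $\frac14+\eta\mathbf 1[g=i^*]$;
- $((g,0),0)$ otherwise.

Let $\mathcal F=\{f_1,\dots,f_k\}$, where $f_i$ predicts 1 at $(i,1)$ and 0 elsewhere. Then

$$\ell_g(f_i)=\tfrac14+\eta\mathbf 1[g=i^*]+\eta\mathbf 1[g\ne i].$$

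The learner returns $f_i$ for the first index $i$ maximizing $Q_i$. It is exact in every instance and reveals nothing about $i^*$. View the output $p$ as a distribution on $\mathcal F$. We have $\mathrm{OPT}=\frac14+\eta$ and $R(p)\ge\mathrm{OPT}+\eta(1-p_{i^*})$.

Let $P_i$ be the law of the validation data and the procedure's seed in instance $i$. Suppose the claim fails. Then the disjoint events $E_i=\{p_i>1/2\}$ satisfy $P_i(E_i)\ge1-\delta$ for all $i$. In particular, some $i\ne1$ has $P_1(E_i)\le\delta/(k-1)$. By data processing and $\delta\le1/4$,

$$\mathrm{KL}(P_i\|P_1)\ge(1-\delta)\log\frac{k-1}\delta-\log2\ge\frac14\log\frac{k-1}\delta\ge\frac\Lambda8.$$

The two instances differ in two groups. In each, the one-sample KL divergence is at most the $\chi^2$ divergence, which is at most $8\eta^2$. Thus $\mathrm{KL}(P_i\|P_1)\le16n\eta^2=\Lambda/9$, a contradiction. ∎

### A.4 Proof of Proposition 3.5

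Let $\beta=(1-1/\alpha)/2$. In group $g$, let $X=(g,U)$ with $U$ uniform on $[0,1]$, and let $Y=0$. For $a\in[\frac12-\beta,\frac12+\beta]^k$, let $f_a$ predict 1 exactly when $U\le a_g$, so that $\ell(f_a)=a$. Let $\mathcal F$ consist of these classifiers. The best error under every prior is $1/(2\alpha)$, and $\alpha\,\mathrm{OPT}=1/2$.

Draw $\theta_1,\dots,\theta_{k-1}$ independently and uniformly from $[0,1/k]$, and complete them to a prior $Q^*$. Given $Q$, the learner picks $i\in\{1,\dots,k-1\}$ uniformly. It sets $\sigma=1$ if $\theta_i\ge Q_i$ and $\sigma=-1$ otherwise. It returns $f_a$ with

$$a_g=\tfrac12+\beta\sigma\big(\mathbf 1[g=i]-Q_i\big).$$

Then $\langle Q,a\rangle=1/2$, so Assumption 3.1(a) holds. Also $\langle Q^*,a\rangle=\frac12+\beta|\theta_i-Q_i|$.

Fix $i$. Condition on the validation data, the procedure's seed, the learner's sequence of indices, and all $\theta_{i'}$ with $i'\ne i$. Suppose that $i$ is picked $m_i$ times. Each value compared with $\theta_i$ is determined by the earlier signs for that index. All such values thus lie in a set of fewer than $2^{m_i}$ numbers that does not depend on $\theta_i$. One of them is within $\eta$ of $\theta_i$ with probability at most $2\eta k2^{m_i}$.

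We have $\mathbb E\,2^{m_i}=(1+\frac1{k-1})^T\le e^{T/(k-1)}$. Take $\eta=e^{-T/(k-1)}/(4k^2)$ and apply a union bound over $i$. With probability at least $1/2$, every returned classifier has error at least $\frac12+\beta\eta$ under $Q^*$, and then so does every mixture of them. By averaging, some fixed $\theta$ has the same property. ∎

### A.5 Proof of Proposition 3.6

Let $\sigma$ be the standard deviation of $Z$. The case $\sigma=0$ is trivial. We use two facts about a centered log-concave variable [Lovász and Vempala, 2007, Lemmas 5.4 and 5.5]: $\Pr(Z\le0)\ge1/e$, and its density is at most $1/\sigma$. They imply

$$\Pr(Z\le-\sigma/6)\ge\frac1e-\frac16\ge\frac15.$$

We also use $e^y\le1+y+y^2$ for $y\le1$.

Suppose that $\sigma\ge18a$. Since $\phi_a(y)\le\min\{y,a/2\}$,

$$\mathbb Ee^{\phi_a(Z)}\le\tfrac45e^{a/2}+\tfrac15e^{-3a}\le1-\tfrac a5+2a^2\le1.$$

Suppose instead that $\sigma<18a$. For $|y|\le3a$ we have $h_a(y)\ge y^2/(4a)$. Therefore $\mathbb Eh_a(Z)\ge\frac15h_a(\sigma/6)\ge\sigma^2/(720a)$. Since $\mathbb EZ=0$, $\phi_a\le1$ and $|\phi_a(y)|\le2|y|$,

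$$\mathbb Ee^{\phi_a(Z)}\le1-\mathbb Eh_a(Z)+4\sigma^2\le1-\frac{\sigma^2}{720a}+4\sigma^2\le1.\qquad∎$$

### A.6 Proof of Proposition 3.7

We use the following form of the Brascamp–Lieb inequality [Brascamp and Lieb, 1976, Theorem 4.1]; see [Bobkov and Ledoux, 2000, Section 2] for convex domains. Let $\pi\propto e^{-U}$ on an open convex set, where $U$ is twice continuously differentiable with positive definite Hessian. Then every smooth $\psi$ of finite variance satisfies

$$\mathrm{Var}_\pi\psi\le\mathbb E_\pi\langle(\nabla^2U)^{-1}\nabla\psi,\nabla\psi\rangle.$$

(a) First let $W$ be smooth. Apply the inequality on the relative interior of $\mathcal Q$, with $U=K\langle Q,\log Q\rangle+W$ and $\psi=\langle v,Q\rangle$. The integrand on the right is the supremum of $2\langle v,h\rangle-\langle h,\nabla^2U\,h\rangle$ over directions $h$ parallel to the affine hull of $\mathcal Q$. As $W$ is convex, this is at most

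$$\sup_{h\in\mathbb R^k}\Big(2\langle v,h\rangle-K\sum_g\frac{h_g^2}{Q_g}\Big)=\frac{\langle Q,v^2\rangle}K.$$

Taking expectations proves (a) for smooth $W$. A general convex $W$ on $\mathbb R^k$ is the uniform limit on $\mathcal Q$ of its smooth convex mollifications, and both sides of (a) pass to the limit.

(b) Tilting $\pi$ by the exponential of a linear function keeps $W$ convex, so (a) applies to every tilt. The function $\theta\mapsto\log\mathbb E_\pi e^{\theta\langle v,Q-x\rangle}$ therefore has second derivative at most $\|v\|_\infty^2/K$. It and its first derivative vanish at zero, which proves (b).

(c) Put $a_g=\sqrt{y_g/x_g}-1>-1$. For $\theta\in[0,1]$, define

$$v_g(\theta)=K\log(1+\theta a_g),\qquad \chi(\theta)=\log\mathbb E_\pi e^{\langle v(\theta),Q\rangle}.$$

Let $\pi_\theta\propto e^{\langle v(\theta),Q\rangle}\pi$, and let $x(\theta)$ be its mean. Since $v''=-(v')^2/K$, part (a) gives

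$$\chi''(\theta)=\mathrm{Var}_{\pi_\theta}\langle v'(\theta),Q\rangle+\langle x(\theta),v''(\theta)\rangle\le0.$$

Hence

$$\chi(1)\le\chi(0)+\chi'(0)=K\langle x,a\rangle=K\Big(\sum_g\sqrt{x_gy_g}-1\Big)=-\frac K2H^2(x,y).$$

Since $v(1)=\frac K2\log(y/x)$, this is (c). ∎
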